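# The Computational Limits of Low-Rank Contextual Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank reward models promise to reduce the data needed for personalized reinforcement learning from human feedback (RLHF) from $d^2$ to $rd$, where the reward matrix is $d\times d$ and has rank $r$. We show that, under partial coverage, efficient algorithms cannot deliver this saving. Assume that random 4-SAT formulas cannot be efficiently refuted below the spectral threshold. Then, for $r\ge\log^3 d$, every efficient learner has worst-case sub-optimality at least $\sqrt{\min\{d^2,(rd)^{16/15}\}/N}$ from $N$ comparisons, up to an arbitrarily small power of $d$. For $r\ge d^{7/8}$, ignoring the rank is therefore optimal among efficient methods. The bound holds for arbitrary output policies, in a correctly specified model with bounded rewards, a known design and no distribution shift. Under a conjecture on Gaussian mixtures, the full $d^2$ barrier appears already at rank one. The same barriers hold for low-rank matrix bandits.

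***Keywords—*** Computational–Statistical Gap, Low-rankness, Offline Reinforcement Learning, Partial Coverage, Random Satisfiability

## 1 Introduction

RLHF learns a reward function from pairwise comparisons and then chooses answers that score well under it. Since people disagree, the reward should depend on who is asking. Lee, Sun and Liu (2024) proposed the bilinear reward $x^\top\Theta^*\phi(s,a)$, where $x\in\mathbb R^d$ describes an individual, $\phi(s,a)\in\mathbb R^d$ embeds a query and an answer, and $\Theta^*$ has rank $r$. Their Pessimism in Reduced Subspace (PRS) policy has sub-optimality of order $\sqrt{rd/N}$. Treating $\Theta^*$ as unstructured gives $\sqrt{d^2/N}$ (Zhu, Jordan and Jiao, 2023).

The two guarantees ask different things of the data. The unstructured one requires only that the data cover the optimal policy. The low-rank one also requires a positive definite second moment in all $d^2$ directions, and it treats the smallest eigenvalue as a constant. This condition can easily fail. If physicians rate the medical answers and programmers rate the code, most combinations of annotator and query are never seen. Pessimism was designed for data of this kind, and exhaustive search over low-rank matrices still attains the $rd$ rate on such data. Can an efficient algorithm do the same?

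We show that it cannot. The table lists the quantity $\mathsf D$ in the rate $\sqrt{\mathsf D/N}$, ignoring arbitrarily small powers of $d$.

| Rank | Unlimited computation | Lower bound for efficient learners | Hardness assumption |
|---|---|---|---|
| $r\ge d^{7/8}$ | $rd$ | $d^2$ (tight) | random 4-SAT |
| $\log^3d\le r\le d^{7/8}$ | $rd$ | $(rd)^{16/15}$ | random 4-SAT |
| $r=\log^3 d$ | $d$ | $d^{1+c}$ for some $c>0$ | random 3-SAT with $n^{1+\delta}$ clauses, for some $\delta>0$ |
| every $r\ge1$ | $rd$ | $d^2$ (tight) | two Gaussians with unknown covariance |

Deriving such bounds from satisfiability raises three difficulties. The first is **improper learning**: a policy need not come from a low-rank matrix, so hardness of rank-constrained optimization says nothing about it. The second is **correct specification**: a learner promises nothing if the model fails on even a few annotators, whereas the parity equations derived from a formula hold only for most clauses. The third is **dimension**: a tight bound must fit almost $d^2$ seemingly independent preferences into one $d\times d$ matrix of low rank. Our reduction has one component for each.

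1. **Detecting realizable preferences.** A good learner yields a test that separates random preferences from those generated by a low-rank matrix.
2. **Layered cancellation.** We write arbitrary preferences as weighted sums of quadratic functions attached to random-looking clauses. The weights follow the gambler's doubling strategy, which leaves only a sparse error.
3. **Packing the errors.** We cancel this error exactly with a low-rank matrix built from induced matchings in a nearly dense graph.

### 1.1 Related Work

- **Low-rank preference learning and bandits.** Zhong et al. (2024) and Lee, Sun and Liu (2024) obtain low-rank guarantees under eigenvalue conditions. Related conditions appear in the online methods of Jun et al. (2019) and Lee et al. (2026), and in the efficient method of Lu, Meisami and Tewari (2021). The pessimistic method of Zhan et al. (2023) and the LowLOC algorithm of Lu et al. avoid such conditions by searching over the model class, and are not known to be efficient.

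- **Computational limits in regression.** Hardt et al. (2014) and Zhang, Wainwright and Jordan (2014) prove hardness for algorithms that must output a low-rank matrix or a sparse vector. Buhai, Ding and Tiegel (2024) and Kelner et al. (2024) treat improper sparse regression, assuming hardness of negatively spiked sparse PCA. Barak and Moitra (2016) and Luo and Zhang (2022) find gaps for tensors of order at least three. Under the uniform and Gaussian designs that they study, matrices have no such gap.

- **Techniques.** Turning a learner into a refutation algorithm is due to Daniely, Linial and Shalev-Shwartz (2014); see also Vadhan (2017). The passage from clauses to parities is the XOR principle of Feige (2002), and our spectral certificates follow Coja-Oghlan, Goerdt and Lanka (2007) and Allen, O'Donnell and Witmer (2015). Hashing sparse errors into small low-rank blocks comes from Jain, Lin and Sahai (2021). The graphs are those of Ruzsa and Szemerédi (1978). The new ingredients are the layered cancellation and its combination with these graphs.

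We know of no earlier lower bound that separates efficient from unrestricted improper learners in a correctly specified low-rank bilinear model.

### 1.2 Notations

Write $[m]=\{1,\dots,m\}$ and $\Phi(t)=1/(1+e^{-t})$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf e_i$ is a standard basis vector. Logarithms are natural, and $C_0$ is an absolute constant that may change between uses. *Efficient* means computable by randomized circuits of polynomial size, which includes all polynomial-time algorithms. Real numbers are stored and sampled to polynomially many bits. The resulting errors are absorbed by the slack in our constants.

## 2 Problem Formulation

We work in a simple special case of the model of Lee, Sun and Liu (2024). Lower bounds for this case apply to the general model.

### 2.1 Contextual Preference Model

A **table** $\mathbf Z=(x_j,\psi_j)_{j\in[m]}$ is a list of pairs of vectors in the unit ball of $\mathbb R^d$. Row $j$ represents an annotator with context $x_j$ and a query $s_j$ with two answers, embedded as $\phi(s_j,a_0)=0$ and $\phi(s_j,a_1)=\psi_j$. An **instance** is a table together with a matrix $\Theta^*$ of rank at most $r$ such that the rewards
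$$f_j=x_j^\top\Theta^*\psi_j$$
lie in $[-1,1]$. The data are $N$ independent pairs $(j,y)$, where $j$ is uniform on $[m]$ and $y\in\{0,1\}$ follows the Bradley–Terry–Luce law $\mathbb P(y=1\mid j)=\Phi(f_j)$. The learner receives the data and the entire table.

### 2.2 Value of Policy

A policy is any $\pi\in[0,1]^m$, where $\pi_j$ is the probability of answering $a_1$ on row $j$. It is evaluated on the training distribution, so
$$\texttt{SubOpt}(\pi)=\frac1m\sum_{j=1}^m\big(\max\{f_j,0\}-\pi_jf_j\big).$$

**Definition 1.** Fix $\gamma\in(0,2)$ and a rank sequence $r=r(d)$. The problem is **$\gamma$-hard** if the following holds for every polynomially bounded $N=N(d)\ge d^\gamma$ and every efficient learner $\hat\pi$. For infinitely many $d$, some instance with $m=\lceil d^\gamma\rceil$ and $\|\Theta^*\|_F\le d^9/\sqrt N$ has
$$\mathbb E\,\texttt{SubOpt}(\hat\pi)>\frac1{10}\sqrt{\frac{d^\gamma}{N}}.$$

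At $N=\lceil d^\gamma\rceil$, this says that the sub-optimality is still constant. For $N\ge d^{18}$, the hard instances satisfy $\|\Theta^*\|_F\le1$, so the contexts, features and parameter all have norm at most one.

**Remark 1 (Coverage).** For every policy $\pi$ and matrix $\Delta$,
$$\frac1m\sum_j\pi_jx_j^\top\Delta\psi_j\le\Big(\frac1m\sum_j(x_j^\top\Delta\psi_j)^2\Big)^{1/2}.$$
Thus the population concentratability coefficient of every policy is at most one.

## 3 Algorithm

This section describes the reduction. Its guarantees are stated in Section 4 and proved in the supplement.

### 3.1 Detecting Realizable Preferences

**Definition 2.** A table $\mathbf Z$ and a vector $b\in\{\pm1\}^m$ form a **realizable pair** if some $\Theta$ with rank at most $r$ and $\|\Theta\|_F\le d^8$ satisfies
$$|x_j^\top\Theta\psi_j-b_j|\le\frac1{20m}\quad\text{for all }j.$$
A **$(d,r,m)$-detector** is a randomized test on pairs $(\mathbf Z,b)$ with two properties.

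- **(D1)** For every fixed table, it accepts with probability at least $1/3$ when $b$ is uniform.
- **(D2)** It accepts each realizable pair with probability at most $1/4$.

A learner gives a candidate detector. We simulate noisy comparisons that lean toward $b$, run the learner, and accept if it errs on a random row. Lemma 1 shows that a learner with a fast rate satisfies both properties.

### 3.2 Layered Cancellation

Fix $K\in\{3,4\}$. A *clause* $c$ is an ordered $K$-tuple of literals on distinct variables among $n$. A random clause is uniform among all clauses. Given $w\in\{\pm1\}^n$, let $z_1,\dots,z_K\in\{\pm1\}$ be the values of the literals, with $+1$ meaning true. Define the **defect**
$$c(w)=\begin{cases}(z_1z_2-z_3)/2,&K=3,\\ (z_1z_2+z_3z_4)/2,&K=4.\end{cases}$$
For fixed $w$ and a random clause, the defect is $0$ with probability $1/2$ and takes each of the values $\pm1$ with probability $1/4$.

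Put $\tilde w=(1,w)$. Each of the two terms in the defect is a signed entry of $\tilde w\tilde w^\top$. Hence
$$c(w)=\tfrac12\,\xi(c)^\top\big(I_2\otimes\tilde w\tilde w^\top\big)\,\xi'(c),\tag{1}$$
where $\xi(c),\xi'(c)\in\{0,\pm1\}^{2(n+1)}$ depend only on $c$ and have two nonzero entries each.

A list of clauses is **$k$-consistent** if some $w$ makes all but at most $k$ of its defects zero. A **cover** is a pair $(C,w)$ consisting of a $k$-consistent list of $m$ clauses and such a witness. Set
$$J=\lceil4\log(100n^2)\rceil,\qquad L=2J^2.$$
There are $L$ **layers**, one for each pair $(i,v)$ of a round $i\in[J]$ and a weight $v\in\{\pm1,\pm2,\dots,\pm2^{J-1}\}$. We number the layers in increasing order of round.

Each row holds one clause in each layer, and we want its weighted defects to sum to $b_j$. Suppose that row $j$ still lacks an amount $v$ at round $i$. It then receives a fresh random clause in layer $(i,v)$. The missing amount becomes $0$, $v$ or $2v$, and it becomes $0$ with probability $1/4$. In the other layers of that round, the row receives clauses from covers, whose defects are almost all zero.

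### 3.3 Packing the Errors

The nonzero defects in the covers spoil at most $kL$ rows. We reserve extra coordinates for repairing these rows, without knowing which rows they are.

Let $h$ be a positive integer with $h^2\le k\le m$. By Behrend (1946), there is a nonempty $S\subseteq[h]$ with no nontrivial three-term arithmetic progression and with $|S|\ge h\exp(-C_0\sqrt{\log h})$. Form the bipartite graph on $[2h]\sqcup[3h]$ whose edge set is the union of the $h$ matchings
$$\mathcal M_u=\{(u+s,\;u+2s):s\in S\},\qquad u\in[h].$$
Take $\lceil k/(h|S|)\rceil$ disjoint copies of this graph, and let $\mathcal M_u$ now denote the union of its copies.

Replace each vertex by $D=\lceil\sqrt{m/k}\rceil$ coordinates. Each edge becomes a $D\times D$ **block** of matrix positions, which we call **cells**. There are at least $k$ blocks and at least $m$ cells. The number of coordinates on either side is at most
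$$3h\cdot\frac{2k}{h|S|}\cdot2\sqrt{m/k}=\frac{12\sqrt{km}}{|S|}.$$

> **Algorithm 1: Layered Embedding**
>
> **Require:** a detector and covers $\Gamma=((C_1,w_1),\dots,(C_t,w_t))$, where $0\le t\le L$.
>
> 1. Independently draw a uniform $b\in\{\pm1\}^m$, random clauses $c_{\ell j}$ for $\ell\in[L]$ and $j\in[m]$, and a uniform injection $j\mapsto(p_j,q_j)$ of $[m]$ into the cells.
> 2. Initialize the residuals $R_j^{(1)}=b_j$. A residual that reaches zero stays zero in later rounds.
> 3. For each layer $\ell=1,\dots,t$, with round $i$ and weight $v$, and for each row $j$:
>    - If $R^{(i)}_j=v$, call the row *active*, keep $c_{\ell j}$, and set $R_j^{(i+1)}=v\,(1-c_{\ell j}(w_\ell))$.
>    - Otherwise, overwrite $c_{\ell j}$ with the $j$-th clause of $C_\ell$.
> 4. Form the table, padding with zeros to dimension $d$:
> $$x_j=\frac{(\xi(c_{1j}),\dots,\xi(c_{Lj}),\mathbf e_{p_j})}{2L+1},\qquad\psi_j=\frac{(\xi'(c_{1j}),\dots,\xi'(c_{Lj}),\mathbf e_{q_j})}{2L+1}.$$
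>
> **Return:** the detector's decision on $(\mathbf Z,b)$.

When $t=0$, the table is independent of $b$. When $t=L$, the pair is realizable with high probability. A detector distinguishes these two cases, so at some layer it must distinguish covers from random lists.

## 4 Theory

### 4.1 Assumptions

A **refuter** is a polynomial-size circuit family that never accepts a satisfiable formula and accepts a formula of independent random clauses with probability $1-o(1)$. Each lower bound below uses just one of the following assumptions.

**Assumption 1 (Random 4-SAT).** For every $\delta\in(0,1)$, there is no refuter for 4-SAT with $n$ variables and $\lceil n^{2-\delta}\rceil$ clauses.

**Assumption 2 (Random 3-SAT).** For some $\delta\in(0,1/2)$, there is no refuter for 3-SAT with $n$ variables and $\lceil n^{1+\delta}\rceil$ clauses.

**Assumption 3 (Two Gaussians).** Let $u$ be uniform on the unit sphere of $\mathbb R^n$, let $\sigma=n^{-5}$, and put $\mu=\sqrt{1-\sigma^2}\,u$. For every $\delta\in(0,1)$, no efficient test using $\lceil n^{2-\delta}\rceil$ samples distinguishes $\mathcal N(0,I)$ from
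$$\tfrac12\mathcal N(\mu,I-\mu\mu^\top)+\tfrac12\mathcal N(-\mu,I-\mu\mu^\top)$$
with both error probabilities tending to zero.

**Remark 2 (Status of the Assumptions).** Assumptions 1 and 2 are circuit versions of the usual hypothesis that refuting random $K$-SAT requires about $n^{K/2}$ clauses. That many clauses suffice, up to logarithms (Allen et al., 2015). With polynomially fewer, sum-of-squares refutations need polynomial degree (Kothari et al., 2017).

Assumption 3 is less established. It is a testing form of the conjecture of Davis, Díaz and Wang (2021), supported by low-degree bounds (Mao and Wein, 2021). Lattice methods solve the problem when $\sigma$ is zero or exponentially small, but are not known to tolerate inverse-polynomial $\sigma$ (Zadik et al., 2022; Diakonikolas and Kane, 2022).

### 4.2 Main Results

We first record the two benchmarks, which follow from a standard covering argument.

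**Proposition 1 (Upper Bounds).** Let $B\ge1$. On all instances with $\|\Theta^*\|_F\le B$, the greedy policy of the rank-constrained maximum likelihood estimator satisfies
$$\mathbb E\,\texttt{SubOpt}(\hat\pi)\le C_0\sqrt{rd\log(2BN)/N}.$$
Dropping the rank constraint gives a polynomial-time learner with the same bound and $d^2$ in place of $rd$.

**Theorem 1 (Lower Bound for Efficient Learners).** Suppose Assumption 1 holds. Let $\beta\in[0,1]$ and $r\ge\max\{d^\beta,\log^3d\}$. Then the problem is $\gamma$-hard for every
$$0<\gamma<\min\Big\{2,\ \frac{16}{15}(1+\beta)\Big\}.$$

For every $\beta<1$, this threshold exceeds the statistical exponent $1+\beta$. For $\beta\ge7/8$, it matches the efficient upper bound of Proposition 1. At rank $d^{7/8}$, for example, about $d^{15/8}$ comparisons determine a good policy, but an efficient learner needs $d^{2-o(1)}$.

**Theorem 2 (Small Ranks).**

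(a) Under Assumption 2, if $r\ge\log^3d$, the problem is $\gamma$-hard for every $0<\gamma<1+\delta/(4+3\delta)$.

(b) Under Assumption 3, for every $r\ge1$, the problem is $\gamma$-hard for every $0<\gamma<2$.

Part (b) covers the Boltzmann-rational model, in which annotators share one linear reward and differ only by a linear rationality coefficient. Theorems 1 and 2(a) rest on the following unconditional statement.

**Theorem 3 (Reduction).** Let $K\in\{3,4\}$. Let $h,k,m,r,d$ be polynomially bounded positive integer functions of $n$ with
$$h^2\le k\le m\le n^2,\qquad r\ge8hL,\qquad d\ge2(n+1)L+\frac{12\sqrt{km}}{|S|}.\tag{2}$$
Suppose efficient $(d,r,m)$-detectors exist for all large $n$. Then there are polynomial-size circuits on lists of $mL^3$ clauses that never accept a $k$-consistent list and accept a random list with probability $1-o(1)$.

The barrier persists under adaptive data collection. Given a table, consider the matrix bandit with arms $A(\alpha)=m^{-1}\sum_j\alpha_jx_j\psi_j^\top$ for $\alpha\in\{\pm1\}^m$. The reward is $\langle A(\alpha),\Theta^*\rangle$ plus standard Gaussian noise. The arms have Frobenius norm at most one, and linear optimization over them is immediate.

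**Corollary 1 (Low-rank Bandits).** Under the hypotheses of Theorem 1 or either part of Theorem 2, let $T=T(d)\ge d^{20}$ be polynomially bounded. For infinitely many $d$, any given efficient bandit algorithm has expected regret greater than $d^\gamma\sqrt T/10$ on some such problem with $m=\lceil d^\gamma\rceil$, $\operatorname{rank}\Theta^*\le r$ and $\|\Theta^*\|_F\le1$.

Taking $r=\lceil d^{7/8}\rceil$ shows that, under Assumption 1, no efficient algorithm attains the $\tilde O(d^{3/2}\sqrt{rT})$ regret of LowLOC (Lu et al., 2021) on general arm sets.

**Remark 3 (Connection with PRS).** These results do not contradict the guarantee of Lee, Sun and Liu (2024), whose constants depend on the smallest eigenvalue of the second moment and on the singular values of $\Theta^*$. They show that an efficient method needs some quantitative condition beyond coverage of the optimal policy.

Positive definiteness alone is not such a condition. Replace each training row, with probability $1/(1000N)$, by a uniformly random pair $(d^{-9}\mathbf e_i,\mathbf e_{i'})$. The second moment becomes positive definite, while the law of the data moves by at most $1/1000$ in total variation. The slack in Lemma 1 absorbs this change.

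---

# Supplementary Materials

Section S.1 describes what remains open, and Section S.2 contains all proofs.

## S.1 Future Directions

Under Assumption 1 alone, we determine the exponent only for $r\ge d^{7/8}$. At smaller ranks, our tight bound needs Assumption 3, and it would be valuable to remove it. Our hard tables are also constructed in the worst case. It remains to identify the weakest checkable condition on the assignment of annotators to queries that restores the low-rank rate for efficient learners.

## S.2 Technical Proofs

### S.2.1 From a Learner to a Detector

**Lemma 1.** Let $m\le\min\{N,d^2\}$. Suppose a learner has expected sub-optimality at most $\frac1{10}\sqrt{m/N}$ on every instance with $m$ rows and $\|\Theta^*\|_F\le d^9/\sqrt N$. Then one call to the learner gives a $(d,r,m)$-detector.

*Proof.* Put $\epsilon=\frac12\sqrt{m/N}$. Given $(\mathbf Z,b)$, simulate $N$ comparisons with $\mathbb P(y=1\mid j)=\Phi(\epsilon b_j)$ and run the learner. Draw a uniform row $j$ and an answer according to $\hat\pi_j$. Accept if the answer disagrees with $b_j$, identifying $a_1$ with $+1$ and $a_0$ with $-1$.

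For (D1), fix $j$ and the other coordinates of $b$. The Kullback–Leibler divergence between the two data laws with $b_j=\pm1$ is
$$\frac Nm\,\epsilon\tanh(\epsilon/2)\le\frac{N\epsilon^2}{2m}=\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Any guess of $b_j$ therefore errs with probability at least $3/8$.

For (D2), let $\Theta$ realize $(\mathbf Z,b)$ and put $\Theta^*=\epsilon\Theta$. This is an instance with $\|\Theta^*\|_F\le d^9/\sqrt N$. Each $f_j$ has the sign of $b_j$, and $|f_j|\ge19\epsilon/20$. On data from this instance, the probability of disagreement is therefore at most
$$\frac{\mathbb E\,\texttt{SubOpt}(\hat\pi)}{19\epsilon/20}\le\frac{\epsilon/5}{19\epsilon/20}=\frac4{19}.$$
Bernoulli laws with logits $s$ and $s'$ have divergence at most $(s-s')^2/8$. The divergence between the simulated and true data is thus at most $N\epsilon^2/(3200m^2)\le1/12800$, and their total variation distance is at most $1/160$. Finally, $4/19+1/160<0.22$. ∎

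Consequently, **if the problem is not $\gamma$-hard, then efficient $(d,r,\lceil d^\gamma\rceil)$-detectors exist for all large $d$.** The proofs of Theorems 1 and 2 derive a contradiction from the existence of these detectors.

### S.2.2 Exact Repair of Sparse Errors

**Lemma 2.** Fix $e\in\mathbb R^m$ with at most $kL$ nonzero entries, where $h^2\le k\le m\le n^2$. With probability at least $0.99$ over the injection in Algorithm 1, there is a matrix $E$ such that
$$E_{p_jq_j}=e_j\ \text{ for all }j,\qquad\operatorname{rank}E\le6hL,\qquad\|E\|_F\le m\|e\|_\infty.$$

*Proof.* First, each $\mathcal M_u$ is *induced*: every edge whose two endpoints are both matched in $\mathcal M_u$ belongs to $\mathcal M_u$. It suffices to check this within one copy of the graph. Suppose the edge $(u'+s',u'+2s')$ has endpoints $u+s_1$ and $u+2s_2$. Subtracting gives $s'+s_1=2s_2$. Since $S$ has no nontrivial progression, $s'=s_1=s_2$, and so $u'=u$. The matchings are also edge-disjoint, since an edge determines $u$ and $s$.

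Let $G\ge k$ be the number of blocks. Any $6L$ specified rows land in one specified block with probability at most $G^{-6L}$. Hence the probability that some block receives $6L$ or more nonzero entries is at most
$$G\binom{kL}{6L}G^{-6L}\le G\Big(\frac{k}{2G}\Big)^{6L}\le k\,2^{-6L}\le0.01.$$

Suppose this does not happen. Place $e_j$ in cell $(p_j,q_j)$ and zero in every unused cell. The block of an edge $(\nu,\nu')\in\mathcal M_u$ then factors as $U_\nu V_{\nu'}^\top$, where both factors have $6L$ columns. Each nonzero entry contributes a scaled basis vector to $U_\nu$ and a basis vector to $V_{\nu'}$, and the remaining columns are zero.

For each $u$, stack these factors into matrices $U^{(u)}$ and $V^{(u)}$, with zero rows at the vertices unmatched in $\mathcal M_u$. The product $U^{(u)}V^{(u)\top}$ has the required values on the blocks of $\mathcal M_u$. It vanishes on the block of every other edge, because such an edge has an endpoint unmatched in $\mathcal M_u$. Thus $E=\sum_uU^{(u)}V^{(u)\top}$ has the required entries and rank at most $6hL$.

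If $\mathcal M_u$ receives $n_u$ nonzero entries, then $\|U^{(u)}\|_F\|V^{(u)}\|_F\le n_u\|e\|_\infty$. Summing over $u$ gives the norm bound. ∎

### S.2.3 Realizability of the Layered Embedding

**Lemma 3.** Assume (2), let $n$ be large, and fix any $L$ covers. The pair $(\mathbf Z,b)$ produced by Algorithm 1 is realizable with probability at least $0.98$.

*Proof.* By induction, $R_j^{(i)}\in\{0,\pm1,\pm2,\dots,\pm2^{i-1}\}$. A row with a nonzero residual is therefore active in exactly one layer $\ell$ of round $i$. Its clause there is uniform and independent of the earlier rounds, and $w_\ell$ is fixed. So the residual becomes zero with conditional probability $1/4$. It follows that all final residuals $R_j^{(J+1)}$ vanish, except with probability at most $m(3/4)^J\le n^2\exp(-J/4)\le0.01$.

Suppose they all vanish. Let $v_\ell$ be the weight of layer $\ell$ and, using the clauses after overwriting, define
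$$e_j=b_j-\sum_{\ell=1}^Lv_\ell\,c_{\ell j}(w_\ell).$$
The active term of round $i$ equals $R_j^{(i)}-R_j^{(i+1)}$, so the active terms of row $j$ sum to $b_j$. Every other term comes from a cover, and each cover has at most $k$ nonzero defects. Hence $e$ has at most $kL$ nonzero entries, and $\|e\|_\infty\le L2^J$.

The injection is independent of $e$, so Lemma 2 provides $E$ with probability at least $0.99$. Define the block-diagonal matrix
$$\Theta=(2L+1)^2\operatorname{diag}\Big(\frac{v_1}2\,I_2\otimes\tilde w_1\tilde w_1^\top,\ \dots,\ \frac{v_L}2\,I_2\otimes\tilde w_L\tilde w_L^\top,\ E\Big),$$
padded with zeros to size $d\times d$. By (1),
$$x_j^\top\Theta\psi_j=\sum_\ell v_\ell\,c_{\ell j}(w_\ell)+e_j=b_j\qquad\text{for every }j.$$
The rank of $\Theta$ is at most $2L+6hL\le r$. Since $2^J=O(n^{8\log2})=O(n^{5.6})$,
$$\|\Theta\|_F\le(2L+1)^2L2^J(n+1+m)\le n^8\le d^8$$
for large $n$. ∎

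### S.2.4 Proof of Theorem 3

Let $V(\Gamma)$ be the probability that Algorithm 1 accepts. For the empty sequence, the table is independent of $b$, so (D1) gives $V(\emptyset)\ge1/3$. For any sequence of $L$ covers, Lemma 3 and (D2) give
$$V(\Gamma)\le0.25+0.02=0.27.\tag{3}$$

**Appending a list.** Let $\Gamma$ have length $t<L$, and let $C$ be any list of $m$ clauses, consistent or not. Run Algorithm 1 with $(C,w)$ appended to $\Gamma$. The assignment $w$ affects only the residuals of the next round, and no layer of that round is processed. The acceptance probability therefore does not depend on $w$. Denote it by $V(\Gamma;C)$.

The active rows of layer $t+1$ are determined by $b$ and the earlier layers. If $C$ is an independent random list, overwriting the inactive rows leaves the clauses of layer $t+1$ independent and uniform, conditionally on $b$, the injection and all other layers. Hence
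$$\mathbb E_C\,V(\Gamma;C)=V(\Gamma).\tag{4}$$

**Finding a separating layer.** Put $\eta=1/(20L)$. We claim that some sequence $\Gamma$ of fewer than $L$ covers satisfies
$$V(\Gamma;C)<V(\Gamma)-\eta\qquad\text{for every $k$-consistent list }C.\tag{5}$$
Otherwise, starting from the empty sequence, we could append a $k$-consistent list and its witness $L$ times, losing at most $\eta$ each time. The resulting sequence would have $V(\Gamma)\ge1/3-1/20>0.27$, contradicting (3). Fix a sequence satisfying (5), and hard-wire it and $S$ into the circuit.

**The circuit.** There are at most $(2n)^{4m}$ lists $C$. By Hoeffding's inequality and a union bound, there are $O(L^2m\log n)$ fixed random strings for Algorithm 1 whose empirical acceptance rate $\hat V(C)$ is within $\eta/8$ of $V(\Gamma;C)$ for every $C$. Hard-wire these strings, together with a rational threshold
$$\theta\in[V(\Gamma)-3\eta/4,\ V(\Gamma)-\eta/2].$$
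The circuit splits its input into $L^3$ lists of $m$ clauses. It accepts if the average of $\hat V$ over these lists is at least $\theta$.

If the input is $k$-consistent, then so is each sublist. By (5), the average is below $V(\Gamma)-7\eta/8$, and the circuit rejects.

If the input is random, (4) and Hoeffding's inequality show that the average of $V(\Gamma;\cdot)$ is at least $V(\Gamma)-\eta/4$, except with probability $\exp(-L^3\eta^2/8)=o(1)$. The average of $\hat V$ is then at least $V(\Gamma)-3\eta/8$, and the circuit accepts. ∎

### S.2.5 From Satisfiability to Consistency

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_t$ be independent centered $d_1\times d_2$ matrices with $\|X_t\|\le R$, and suppose that $\|\sum_t\mathbb EX_tX_t^\top\|$ and $\|\sum_t\mathbb EX_t^\top X_t\|$ are at most $\varsigma^2$. Then
$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge\lambda\Big)\le(d_1+d_2)\exp\Big(-\frac{\lambda^2/2}{\varsigma^2+R\lambda/3}\Big).$$

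**Lemma 4 (XOR Principle).** Let $n\log n\le M\le n^2$. Put
$$k=\lceil\sqrt{Mn}\,\log n\rceil\ \text{ if }K=3,\qquad k=\lceil n^{7/4}\log^2n\rceil\ \text{ if }K=4.$$
There is a polynomial-time check that a list of $M$ random clauses passes with probability $1-o(1)$, and such that every satisfiable list that passes is $k$-consistent.

*Proof.* Let $P_i$ be the $i$-th elementary symmetric polynomial in $z_1,\dots,z_K$. A satisfied clause has $\prod_i(1-z_i)=0$. Expanding the product gives
$$2\cdot\mathbf 1\{c(w)\ne0\}=\begin{cases}1-z_1z_2z_3=P_1-P_2,&K=3,\\ 1+z_1z_2z_3z_4=P_1-P_2+P_3,&K=4.\end{cases}$$
Sum this identity over the clauses. The right side becomes a signed sum of at most 14 polynomials in $w$, one for each nonempty proper subset of the $K$ positions. Each has one of the forms
$$Q_1=\sum_{t=1}^M\varepsilon_tw_{i_t},\qquad Q_2=\sum_{t=1}^M\varepsilon_tw_{i_t}w_{j_t},\qquad Q_3=\sum_{t=1}^M\varepsilon_tw_{i_t}w_{j_t}w_{l_t},$$
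and $Q_3$ occurs only for $K=4$. For random clauses, the $\varepsilon_t$ within each polynomial are independent uniform signs, independent of the indices. We give computable bounds that hold for all $w$.

*Degree one.* We have $|Q_1|\le\sqrt n\,\|\sum_t\varepsilon_t\mathbf e_{i_t}\|$. The squared norm has mean $M$, so this bound is at most $\sqrt{Mn\log n}$ with probability $1-o(1)$.

*Degree two.* We have $|Q_2|\le n\|\sum_t\varepsilon_t\mathbf e_{i_t}\mathbf e_{j_t}^\top\|$. Bernstein's inequality with $R=1$ and $\varsigma^2=M/n$ shows that this bound is at most $C_0\sqrt{Mn\log n}$ with probability $1-o(1)$.

*Degree three.* Put $H=\sum_{l=1}^nH_l$, where
$$H_l=\sum_{t\ne t':\ l_t=l_{t'}=l}\varepsilon_t\varepsilon_{t'}(\mathbf e_{i_t}\otimes\mathbf e_{i_{t'}})(\mathbf e_{j_t}\otimes\mathbf e_{j_{t'}})^\top.$$
By the Cauchy–Schwarz inequality,
$$Q_3^2\le n\sum_l\Big(\sum_{t:\,l_t=l}\varepsilon_tw_{i_t}w_{j_t}\Big)^2=nM+n\,(w\otimes w)^\top H(w\otimes w)\le nM+n^3\|H\|.$$
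The number of clauses with a given value of $(i_t,l_t)$, or of $(j_t,l_t)$, is binomial with mean at most $2$. With probability $1-o(1)$, all these counts are at most $\log n$. Condition on indices with this property.

Every absolute row sum and column sum of $H_l$ is then at most $\log^2n$, so $\|H_l\|\le\log^2n$. The $H_l$ are centered and depend on disjoint sets of signs. Bernstein's inequality with $\varsigma^2=n\log^4n$ gives $\|H\|\le C_0\sqrt n\log^{5/2}n$ with probability $1-o(1)$. The resulting bound on $|Q_3|$ is $C_0n^{7/4}\log^{5/4}n$.

The check computes upper estimates of all these bounds, accurate within a factor of two, and passes if their sum is at most $2k$. ∎

### S.2.6 Proof of Theorem 1 and Theorem 2(a)

Suppose efficient $(d,r,\lceil d^\gamma\rceil)$-detectors exist for all large $d$. It suffices to choose $d=d(n)$, $h$ and $M$ so that (2) holds and $mL^3\le M$, where $m=\lceil d^\gamma\rceil$ and $k$ is given by Lemma 4.

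Indeed, we may then accept a formula when it passes the check of Lemma 4 and the circuit of Theorem 3 accepts its first $mL^3$ clauses. A random formula is accepted with probability $1-o(1)$. A satisfiable formula either fails the check or is $k$-consistent, so it is never accepted. This is a refuter.

**Theorem 1.** Take $K=4$, so $k=n^{7/4+o(1)}$. Choose $\gamma'$ with
$$\gamma<\gamma'<\min\Big\{2,\ \frac{16}{15}(1+\beta),\ \frac{8\gamma}7\Big\},$$
and put $d=\lceil n^{2/\gamma'}\rceil$. Then $m=n^{2\gamma/\gamma'+o(1)}$ with $7/4<2\gamma/\gamma'<2$. Hence, for large $n$, we have $k\le m$ and $mL^3\le M:=\lceil n^{2-\delta}\rceil$ for a sufficiently small fixed $\delta>0$.

Let $h=\lfloor\min\{\sqrt k,\ r/(8L)\}\rfloor$. Since $L=O(\log^2n)$ and $r\ge\log^3d$, we have $h\ge1$ for large $n$. Behrend's bound gives $|S|\ge h\,n^{-o(1)}$. Using $m\le n^2$ and $n\le d^{\gamma'/2}$,
$$2(n+1)L+\frac{12\sqrt{km}}{|S|}\le n^{o(1)}\max\Big\{n,\ \frac{n^{15/8}}{d^\beta}\Big\}\le d^{\max\{\gamma'/2,\ 15\gamma'/16-\beta\}+o(1)}.$$
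Both entries of the last maximum are below one. So (2) holds for large $n$, contradicting Assumption 1.

**Theorem 2(a).** Take $K=3$, $M=\lceil n^{1+\delta}\rceil$ and $h=1$, so $k=n^{1+\delta/2+o(1)}$. The hypothesis on $\gamma$ says that $\gamma<(1+\delta)/(1+3\delta/4)$. We can therefore choose $\delta'\in(\delta/2,\delta)$ with $(1+\delta')/\gamma>1+3\delta/4$.

Put $d=\lceil n^{(1+\delta')/\gamma}\rceil$. Then $m=n^{1+\delta'+o(1)}$, so $k\le m$ and $mL^3\le M$. Also $r\ge8L$, and the dimension required by (2) is at most $n^{1+3\delta/4+o(1)}\le d$. This contradicts Assumption 2. ∎

### S.2.7 Proof of Theorem 2(b)

Suppose efficient $(d,r,m)$-detectors exist for all large $d$, with $m=\lceil d^\gamma\rceil$. Put $n=d-1$ and $\tau=n^{-2}$, and note that $m\le n^2$ for large $d$. Given samples $g_1,\dots,g_m\in\mathbb R^n$, draw a uniform $b\in\{\pm1\}^m$ and set
$$\tilde g_j=\sqrt{1+\tau b_j}\;g_j,\qquad x_j=\psi_j=\frac{(\tilde g_j,1)}{2\sqrt n}.$$
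Under either distribution in Assumption 3, all these vectors lie in the unit ball with probability $1-o(1)$. If they do, run the detector on $(\mathbf Z,b)$. Otherwise reject.

*Standard Gaussian samples.* Given $b$, the divergence of $(\tilde g_j)_j$ from $m$ independent standard Gaussians is
$$\sum_j\frac n2\big(\tau b_j-\log(1+\tau b_j)\big)\le\frac{mn\tau^2}2\le\frac1{2n}.$$
Up to $o(1)$ in total variation, the table is therefore independent of $b$. By (D1), the acceptance probability is at least $1/3-o(1)$.

*Mixture samples.* Fix $u$ and let $\Theta=(4n/\tau)\,(u,-1)(u,1)^\top$. This matrix has rank one and Frobenius norm $8n^3\le d^8$. Moreover,
$$x_j^\top\Theta\psi_j=\frac{\langle u,\tilde g_j\rangle^2-1}\tau=b_j+\frac{(1+\tau b_j)(\langle u,g_j\rangle^2-1)}\tau.$$
Each $\langle u,g_j\rangle$ equals $\pm\sqrt{1-\sigma^2}$ plus $\mathcal N(0,\sigma^2)$ noise. With probability $1-o(1)$, the last term is therefore at most $2\sigma\tau^{-1}\log n=2n^{-3}\log n\le1/(20m)$ in absolute value, for all $j$. The pair is then realizable. By (D2), the acceptance probability is at most $1/4+o(1)$, uniformly in $u$.

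Repeat the procedure on $\lceil\log n\rceil$ disjoint batches, which are independent given $u$, and compare the fraction of acceptances with $7/24$. Both error probabilities tend to zero. The test uses $n^{\gamma+o(1)}$ samples, contradicting Assumption 3. ∎

### S.2.8 Proof of Corollary 1

It suffices to build a detector from an algorithm whose expected regret is always at most $m\sqrt T/10$. Put $\lambda=1/(4\sqrt T)$. Given $(\mathbf Z,b)$, answer each pull of $\alpha$ with a draw from $\mathcal N(\lambda\langle\alpha,b\rangle,1)$. Choose a uniform round $t$ and row $j$, and accept if the arm pulled in round $t$ has $\alpha_j\ne b_j$.

Flipping $b_j$ changes every mean by $2\lambda$. By the chain rule, the divergence between the two transcripts is $2T\lambda^2=1/8$. Property (D1) follows as in Lemma 1.

If $\Theta$ realizes $(\mathbf Z,b)$, put $\Theta^*=m\lambda\Theta$. Then $\|\Theta^*\|_F\le d^{10}/\sqrt T\le1$. The optimal arm is $b$, and each wrong coordinate costs at least $1.9\lambda$ per round. Under $\Theta^*$, the probability of disagreement is at most $(m\sqrt T/10)/(1.9\lambda mT)=4/19$.

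The true and simulated means differ by at most $\lambda/20$. The transcripts thus have divergence at most $T\lambda^2/800=1/12800$, and (D2) follows as in Lemma 1. ∎

### S.2.9 Proof of Proposition 1

Let $\mathcal K$ be the set of matrices of rank at most $r$ with $\|\Theta\|_F\le B$ and $|x_j^\top\Theta\psi_j|\le1$ for all $j$. Let $\hat\Theta$ minimize the average logistic loss over $\mathcal K$ to within $1/N$. When $r=d$, this is a convex program solvable in polynomial time.

The matrices of rank at most $r$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2d+1)r}$ (Candès and Plan, 2011, Lemma 3.1). Discretizing the norm and moving the net points into $\mathcal K$ gives a $1/N$-net $\mathcal K'\subseteq\mathcal K$ with $\log|\mathcal K'|\le C_0rd\log(2BN)$.

For $\Theta\in\mathcal K$, let $g_\Theta$ be its loss on one observation minus the loss of $\Theta^*$, and put
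$$q(\Theta)=\frac1m\sum_j(x_j^\top\Theta\psi_j-f_j)^2.$$
The logistic loss is 1-Lipschitz, and its second derivative exceeds $2/11$ on $[-1,1]$. Hence $|g_\Theta|\le2$ and $\mathbb Eg_\Theta^2\le q(\Theta)\le11\,\mathbb Eg_\Theta$.

Write $\bar g_\Theta$ for the sample mean of $g_\Theta$. By the scalar Bernstein inequality and a union bound, with probability at least $1-\exp(-t)$,
$$\mathbb Eg_\Theta\le2\bar g_\Theta+C_0\frac{\log|\mathcal K'|+t}N\qquad\text{for all }\Theta\in\mathcal K'.$$
The net point nearest to $\hat\Theta$ has $\bar g_\Theta\le2/N$. Integrating over $t$ gives $\mathbb E\,q(\hat\Theta)\le C_0rd\log(2BN)/N$.

Finally, if the greedy policy errs on row $j$, then $|f_j|\le|x_j^\top\hat\Theta\psi_j-f_j|$. Thus $\texttt{SubOpt}(\hat\pi)\le q(\hat\Theta)^{1/2}$, and Jensen's inequality completes the proof. ∎
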